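# A Short Proof of the Polar Recursion for Generalized Erasure Channels over $\mathbb Z_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized erasure channel of Sakai and Iwata reveals its input $x\in\mathbb Z_q$ modulo a random divisor of $q$. Their main theorem concerns the polar transformation based on $u_1+\gamma u_2$, where $\gamma$ is a unit. It states that both resulting channels are equivalent to channels of the same kind, governed by the gcd and the lcm of two independent divisors. We give a short, self-contained proof for every $q\ge2$, every unit $\gamma$, and the mutual information of every order $\alpha\in[0,\infty]$. The recursion is obtained by asking only which inputs can produce the zero output. The proof needs neither the Chinese remainder theorem, nor a merging of output symbols, nor a lemma that the transformation preserves equivalence. We also reprove their limit theorem for prime powers, by an argument that gives the limiting proportions for these channels in closed form for every $q$.

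## I. Introduction

Arıkan's polar codes [1] are built by repeatedly turning two copies of a channel into a worse channel and a better one. When the input alphabet has prime size, almost all of the resulting virtual channels become nearly noiseless or nearly useless [14]. For composite sizes, intermediate levels can survive [6], [7], [9].

Virtual channels are usually hard to describe, because their output alphabets grow very quickly. The binary erasure channel (BEC) is an exception, since one number describes each of its virtual channels [1, Proposition 6]. Sakai and Iwata [10, Theorem 1] found an analogous family over $\mathbb Z_q$ for every $q$. Their proof computes all posterior distributions with the Chinese remainder theorem, merges outputs using an equivalence from [4], and sums over the merged classes. With Fujisaki, they later recast the theorem in terms of mutual degradation [12] and extended it to sources over groups [13, Theorem 1]. The proof in [13] is the shortest that we know. It still solves a pair of congruences for each output, computes two posteriors, and needs a separate lemma to carry equivalence through the transformation.

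In this paper, we prove the theorem of [10], stated below as Theorem 1, without these steps. The earlier proofs reduce a transformed channel back to an erasure channel. We instead use a larger class of channels which contains the transformed channels *exactly as they are defined*. Its members are mixtures of channels whose input and output are homomorphisms on a finite abelian group. Such a component is described by the set of inputs that can produce the output $0$, and this set can be read off in one line. Remark 1 compares the proofs step by step.

Two ingredients are borrowed. Mixtures of deterministic linear channels over prime fields, with a polar recursion by sums and intersections of subspaces, are due to Nasser and Telatar [5], [6]. Tracking subgroups under the all-zero codeword is standard for nonbinary LDPC codes on erasure-type channels [2], [8]. Our step is to allow noisy components, so that no reduction is needed after a transformation.

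Theorem 2 then gives the limiting proportions for these channels. It contains the prime power case [10, Theorem 2]. For general $q$, the proportions were first determined, algorithmically, in [11], [12].

## II. Preliminaries

### A. Channels and channel parameters

Fix $q\ge2$. Let $\mathbb Z_q$ be the ring of integers modulo $q$, and let $\mathcal D_q$ be the set of positive divisors of $q$. The subgroups of $\mathbb Z_q$ are the sets $d\mathbb Z_q$ with $d\in\mathcal D_q$. The subgroup $d\mathbb Z_q$ has $q/d$ elements, and multiplication by a unit maps it onto itself. Since inclusion of subgroups reverses divisibility,

$$
d_1\mathbb Z_q+d_2\mathbb Z_q=\gcd(d_1,d_2)\,\mathbb Z_q,\qquad
d_1\mathbb Z_q\cap d_2\mathbb Z_q=\operatorname{lcm}(d_1,d_2)\,\mathbb Z_q. \tag{1}
$$

Every channel $W:\mathbb Z_q\to\mathcal Y$ below has a finite output alphabet. Its symmetric capacity of order $\alpha\in(0,1)\cup(1,\infty)$ is

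$$
I_\alpha(W):=\frac{\alpha}{\alpha-1}\ln\sum_{y\in\mathcal Y}\Bigg(\sum_{x\in\mathbb Z_q}\frac1q\,W(y\mid x)^\alpha\Bigg)^{1/\alpha}. \tag{2}
$$

For $\alpha\in\{0,1,\infty\}$, it is defined as the corresponding limit of (2).

### B. Polar transformations

Fix a unit $\gamma\in\mathbb Z_q$. Two channels $W_1,W_2$ are transformed into

$$
\begin{aligned}
(W_1,W_2)^0(y_1,y_2\mid u_1)&:=\sum_{u_2\in\mathbb Z_q}\frac1q\,W_1(y_1\mid u_1+\gamma u_2)\,W_2(y_2\mid u_2),\\
(W_1,W_2)^1(y_1,y_2,u_1\mid u_2)&:=\frac1q\,W_1(y_1\mid u_1+\gamma u_2)\,W_2(y_2\mid u_2).
\end{aligned} \tag{3}
$$

Write $W^b:=(W,W)^b$. The virtual channels of $W$ are $W^{b_1\cdots b_n}:=(\cdots(W^{b_1})^{b_2}\cdots)^{b_n}$, where the empty word gives $W$ itself.

We say that a pair of random variables $(X,Y)$ *represents* $W$ if $\Pr(X=x,Y=y)=W(y\mid x)/q$. Let independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ represent $W_1$ and $W_2$, and put $U:=X_1-\gamma X_2$. Then $(U,X_2,Y_1,Y_2)$ equals $(u_1,u_2,y_1,y_2)$ with probability $q^{-2}W_1(y_1\mid u_1+\gamma u_2)W_2(y_2\mid u_2)$. Thus (3) says that

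$$
\big(U,(Y_1,Y_2)\big)\ \text{represents}\ (W_1,W_2)^0,\qquad
\big(X_2,(Y_1,Y_2,U)\big)\ \text{represents}\ (W_1,W_2)^1. \tag{4}
$$

**Definition 1** ([10, Definition 1]). Channels $W$ and $\tilde W$ are *equivalent* if $I_\alpha(W^{\boldsymbol b})=I_\alpha(\tilde W^{\boldsymbol b})$ for all $n\ge0$, $\boldsymbol b\in\{0,1\}^n$, and $\alpha\in[0,\infty]$.

## III. The generalized erasure channels $V_\varepsilon$

Let $[x]_d$ denote the residue class of $x$ modulo $d$.

**Definition 2** ([10, Definition 2]). For a probability vector $\varepsilon=(\varepsilon_d:d\in\mathcal D_q)$, the channel $V_\varepsilon$ sends $x\in\mathbb Z_q$ to $[x]_d$ with probability $\varepsilon_d$. Its output alphabet is the disjoint union of the groups $\mathbb Z/d\mathbb Z$, $d\in\mathcal D_q$.

**Example 1.** For $q=2$, the class $[x]_1$ acts as an erasure symbol, and $V_\varepsilon$ is the BEC with erasure probability $\varepsilon_1$.

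**Theorem 1** ([10, Theorem 1]). *For every $q\ge2$, every unit $\gamma\in\mathbb Z_q$, and every probability vector $\varepsilon$ on $\mathcal D_q$, the channels $V_\varepsilon^0$ and $V_\varepsilon^1$ are equivalent to $V_{\varepsilon^-}$ and $V_{\varepsilon^+}$, respectively, where*

$$
\varepsilon^-_d:=\sum_{\substack{d_1,d_2\in\mathcal D_q:\\ \gcd(d_1,d_2)=d}}\varepsilon_{d_1}\varepsilon_{d_2},
\qquad
\varepsilon^+_d:=\sum_{\substack{d_1,d_2\in\mathcal D_q:\\ \operatorname{lcm}(d_1,d_2)=d}}\varepsilon_{d_1}\varepsilon_{d_2}. \tag{5}
$$

*Proof of Theorem 1.* We use two notions.

A channel $L$ from $\mathbb Z_q$ to a finite abelian group $A$ is *linear of level $d\in\mathcal D_q$* if it is represented by homomorphisms $X:\Omega\to\mathbb Z_q$ and $Y:\Omega\to A$ with

$$
X(\ker Y)=d\mathbb Z_q,
$$

where the sample space $\Omega$ is a finite abelian group with the uniform distribution. The set $X(\ker Y)$ consists of the inputs that can produce the output $0$.

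A channel $W$ has *type $\varepsilon$* if its output alphabet is a disjoint union of groups $A_s$ and

$$
W(y\mid x)=p_sL_s(y\mid x)\quad\text{for }y\in A_s,\qquad\quad \varepsilon_d=\sum_{s:\,d_s=d}p_s,
$$

where $(p_s)$ is a probability vector and $L_s:\mathbb Z_q\to A_s$ is linear of level $d_s$.

The channel $x\mapsto[x]_d$ is linear of level $d$: take $\Omega=\mathbb Z_q$, $X(\omega)=\omega$, and $Y(\omega)=[\omega]_d$. Hence $V_\varepsilon$ has type $\varepsilon$.

### A. First part: The types of $W^0$ and $W^1$

**Lemma 1.** *If $L_1,L_2$ are linear of levels $d_1,d_2$, then $(L_1,L_2)^0$ and $(L_1,L_2)^1$ are linear of levels $\gcd(d_1,d_2)$ and $\operatorname{lcm}(d_1,d_2)$, respectively.*

*Proof.* Represent $L_j$ by homomorphisms $(X_j,Y_j)$ on $\Omega_j$, and put $K_j:=d_j\mathbb Z_q$. On $\Omega_1\times\Omega_2$ the two pairs are independent, and every variable in (4) is a homomorphism. So both channels are linear.

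Subject to $Y_1=0$ and $Y_2=0$, the pair $(X_1,X_2)$ ranges over $K_1\times K_2$. Hence $U$ ranges over

$$K_1-\gamma K_2=K_1+K_2 .$$

Subject also to $U=0$, the variable $X_2$ ranges over

$$\{x\in K_2:\gamma x\in K_1\}=K_1\cap K_2 .$$

The levels now follow from (1). ∎

Let $W$ have type $\varepsilon$. By (3), on the outputs with $y_1\in A_s$ and $y_2\in A_t$, the channel $W^b$ equals $p_sp_t\,(L_s,L_t)^b$. Lemma 1 therefore gives

$$
W\text{ has type }\varepsilon\quad\Longrightarrow\quad W^0\text{ has type }\varepsilon^-\ \text{ and }\ W^1\text{ has type }\varepsilon^+. \tag{6}
$$

### B. Second part: The type determines $I_\alpha$

**Lemma 2.** *If $W$ has type $\varepsilon$, then for $\alpha\in(0,1)\cup(1,\infty)$,*

$$
I_\alpha(W)=\frac{\alpha}{\alpha-1}\ln\sum_{d\in\mathcal D_q}\varepsilon_d\,d^{\,1-1/\alpha}. \tag{7}
$$

*By taking limits, $\varepsilon$ also determines $I_0(W)$, $I_1(W)$, and $I_\infty(W)$.*

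*Proof.* Let $L$ be linear of level $d$, and let $y$ satisfy $P(y):=\Pr(Y=y)>0$. Given $Y=y$, the sample point is uniform on a coset of $\ker Y$. The restriction of $X$ to $\ker Y$ is a homomorphism, so it takes each of its values equally often. Hence, given $Y=y$, the input $X$ is uniform on a coset $C_y$ of $d\mathbb Z_q$. Since $|C_y|=q/d$, this means

$$
L(y\mid x)=d\,P(y)\,\mathbf 1[x\in C_y]. \tag{8}
$$

The sum over $y$ in (2), taken for $L$, is thus $\sum_y d^{-1/\alpha}\,d\,P(y)=d^{\,1-1/\alpha}$. For $W$, the block $A_s$ accordingly contributes $p_s\,d_s^{\,1-1/\alpha}$. Summing over $s$ gives (7). ∎

If two channels have a common type, then by (6) and induction so do their virtual channels for each word $\boldsymbol b$. By Lemma 2, the two channels are then equivalent. Now $V_\varepsilon^0$ and $V_{\varepsilon^-}$ both have type $\varepsilon^-$, while $V_\varepsilon^1$ and $V_{\varepsilon^+}$ both have type $\varepsilon^+$. This proves Theorem 1. ∎

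**Remark 1.** The theorem of [13] also covers infinite and nonabelian groups, which we do not treat. Its proof, even when specialized to $\mathbb Z_q$, shares the following steps with that of [10].

| Step in [10] and [13] | In the proof above |
|---|---|
| Decide by the Chinese remainder theorem when two congruences have a common solution | Absent, since only the zero output is examined |
| Count the solutions and use $\gcd\cdot\operatorname{lcm}=d_1d_2$, or its group version | Absent, since Lemma 1 identifies sets and computes no probabilities |
| Compute the posterior of the worse channel, and from it that of the better one | Replaced by (8), which does not involve the transformation |
| Replace each output of both channels by a coset | Absent, since outputs are never changed |
| Prove or cite that this replacement is harmless under further transformations | Absent, since (6) applies to the virtual channels themselves |

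The same argument gives the extension to two different channels mentioned in the conclusion of [10], with the notion of equivalence used in [12]. Two channels are *mutually degraded* if each can be obtained by passing the output of the other through a further channel.

**Corollary 1.** *Let $\gamma$ be a unit, and let $D_1,D_2$ be independent random divisors of $q$ with laws $\varepsilon,\varepsilon'$. Let $\delta^0$ and $\delta^1$ be the laws of $\gcd(D_1,D_2)$ and $\operatorname{lcm}(D_1,D_2)$. Then $(V_\varepsilon,V_{\varepsilon'})^b$ and $V_{\delta^b}$ are equivalent and mutually degraded for $b=0,1$.*

*Proof.* As in the derivation of (6), the channel $W:=(V_\varepsilon,V_{\varepsilon'})^b$ has type $\delta:=\delta^b$. This gives equivalence.

Discard the outputs of probability zero, and regard each coset $C_y$ in (8) as an output of $V_\delta$. On input $x$, the output $y$ lies in $A_s$ with probability $p_s$, and then $C_y=[x]_{d_s}$. So the map $y\mapsto C_y$ turns $W$ into $V_\delta$.

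Conversely, (8) gives $W(y\mid x)=Q(y)\,V_\delta(C_y\mid x)$ with $Q(y)\ge0$ not depending on $x$. For an output $c$ of $V_\delta$, summing this identity over $\{y:C_y=c\}$ shows that $Q$ is a probability distribution on that set. Drawing $y$ from it on seeing $c$ turns $V_\delta$ into $W$. ∎

### C. The limit of the polarization process

Let $B_1,B_2,\dots$ be independent fair bits, and put $V_n:=V_\varepsilon^{B_1\cdots B_n}$. Set $\varepsilon^{(0)}:=\varepsilon$, and let $\varepsilon^{(n)}$ be $(\varepsilon^{(n-1)})^-$ if $B_n=0$ and $(\varepsilon^{(n-1)})^+$ if $B_n=1$. By (6), $V_n$ has type $\varepsilon^{(n)}$, so it is equivalent to $V_{\varepsilon^{(n)}}$. As in the proof of [10, Theorem 2], convergence of $V_n$ means convergence of these vectors, and $V_\infty$ is the channel of Definition 2 given by their limit.

Let $\mathcal M$ be the set of prime powers $m>1$ that divide $q$, and write

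$$
z_m:=\sum_{d\in\mathcal D_q:\ m\mid d}\varepsilon_d .
$$

**Theorem 2.** *For every $q\ge2$, every unit $\gamma$, and every initial channel $V_\varepsilon$, the vector $\varepsilon^{(n)}$ converges almost surely to the point mass at a random divisor $D$ of $q$. We have $I_\alpha(V_\infty)=\ln D$ for all $\alpha\in[0,\infty]$, and*

$$
\Pr(D=d)=\max\Big\{0,\ \min_{m\in\mathcal M:\ m\mid d}z_m-\max_{m\in\mathcal M:\ m\nmid d}z_m\Big\} \tag{9}
$$

*for $d\in\mathcal D_q$, where $\min\emptyset:=1$ and $\max\emptyset:=0$. If $q$ is a prime power, then $\Pr(D=d)=\varepsilon_d$.*

*Proof.* For $m\in\mathcal M$, let $Z_{m,n}$ be the mass that $\varepsilon^{(n)}$ gives to the multiples of $m$. A prime power divides the gcd of two numbers exactly when it divides both, and divides their lcm exactly when it divides at least one. So (5) yields the BEC recursion

$$
Z_{m,n+1}=\begin{cases}Z_{m,n}^2&\text{if }B_{n+1}=0,\\[2pt] 2Z_{m,n}-Z_{m,n}^2&\text{if }B_{n+1}=1.\end{cases} \tag{10}
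$$

The increment is $\pm Z_{m,n}(1-Z_{m,n})$ with a fair sign. Thus $(Z_{m,n})_n$ is a bounded martingale and converges almost surely. Its increments then tend to zero, so the limit is $0$ or $1$. By bounded convergence, the event $E_m:=\{Z_{m,n}\to1\}$ has probability $z_m$.

Both maps in (10) are increasing on $[0,1]$, and the same bits drive all the processes. Hence

$$
z_m\le z_{m'}\quad\Longrightarrow\quad E_m\subseteq E_{m'}. \tag{11}
$$

Call $d\in\mathcal D_q$ *matching* if, for each $m\in\mathcal M$, we have $m\mid d$ exactly when $E_m$ occurs. At most one divisor is matching, because a positive integer is determined by the prime powers dividing it. By the union bound, the divisors that are not matching have total $\varepsilon^{(n)}$-mass at most $\sum_{m\in\mathcal M}|Z_{m,n}-\mathbf 1_{E_m}|$, which tends to zero almost surely. So, almost surely, a matching divisor $D$ exists and its mass tends to one. Lemma 2 gives $I_\alpha(V_\infty)=\ln D$.

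Up to a null set,

$$
\{D=d\}=\bigcap_{m\in\mathcal M:\ m\mid d}E_m\ \setminus\bigcup_{m\in\mathcal M:\ m\nmid d}E_m .
$$

The events $E_m$ are nested by (11), and (9) follows. For $q=p^r$ and $d=p^k$, the right side of (9) is $z_{p^k}-z_{p^{k+1}}=\varepsilon_{p^k}$, where $z_1=1$ and $z_{p^{r+1}}=0$. ∎

**Remark 2.** The nesting (11) is the threshold property of the BEC process found by Hassani, Alishahi, and Urbanke [3, Lemma 4]. For powers of two distinct primes, the preservation of order, the conservation of $z_m$, and the pairwise limits appear in [11, Lemmas 3, 4, and 6], derived there from a recursion in four variables. The scalar recursion (10) treats all prime powers at once.

**Example 2.** The channel simulated in [10, Fig. 3] has $q=30$ and

$$(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_5,\varepsilon_6,\varepsilon_{10},\varepsilon_{15},\varepsilon_{30})=\tfrac1{30}(0,3,5,7,3,5,7,0).$$

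Here $(z_2,z_3,z_5)=\frac1{30}(11,15,19)$. By (9), $D$ takes the values $1,5,15,30$ with probabilities $\frac{11}{30},\frac4{30},\frac4{30},\frac{11}{30}$. These are the four levels seen in that figure.

## IV. Conclusion

Theorem 1, the recursion of Sakai and Iwata for a unit multiplier $\gamma$, follows from two facts about linear channels. The inputs that can produce the zero output form a subgroup, which transforms by sum and intersection (Lemma 1). The index of this subgroup determines $I_\alpha$ (Lemma 2). Corollary 1 extends the result to two different erasure channels and to mutual degradation. Theorem 2 obtains the limiting proportions for $V_\varepsilon$, for every $q$, from one BEC process for each prime power dividing $q$.

## References

Statement numbers in [3] and [10]–[13] refer to the arXiv versions.

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, pp. 3051–3073, 2009.

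[2] R. Cohen, N. Raviv, and Y. Cassuto, "LDPC codes over the $q$-ary multi-bit channel," arXiv:1706.09146, 2017.

[3] S. H. Hassani, K. Alishahi, and R. Urbanke, "On the scaling of polar codes: II. The behavior of un-polarized channels," arXiv:1002.3187, 2010.

[4] R. Mori and T. Tanaka, "Source and channel polarization over finite fields and Reed–Solomon matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2720–2736, 2014.

[5] R. Nasser, "Polar codes for the $m$-user multiple access channels," arXiv:1112.1770, 2011.

[6] R. Nasser and E. Telatar, "Polar codes for arbitrary DMCs and arbitrary MACs," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 2917–2936, 2016.

[7] W. Park and A. Barg, "Polar codes for $q$-ary channels, $q=2^r$," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, pp. 955–969, 2013.

[8] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," *IEE Proc. Commun.*, vol. 152, no. 6, pp. 1069–1074, 2005.

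[9] A. G. Sahebi and S. S. Pradhan, "Multilevel channel polarization for arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, pp. 7839–7857, 2013.

[10] Y. Sakai and K. Iwata, "A generalized erasure channel in the sense of polarization for binary erasure channels," arXiv:1604.04413, 2016.

[11] Y. Sakai, K. Iwata, and H. Fujisaki, "Asymptotic distribution of multilevel channel polarization for a certain class of erasure channels," arXiv:1801.04422, 2018.

[12] Y. Sakai, K. Iwata, and H. Fujisaki, "Modular arithmetic erasure channels and their multilevel channel polarization," arXiv:1804.09016, 2018.

[13] Y. Sakai, K. Iwata, and H. Fujisaki, "Countably infinite multilevel source polarization for non-stationary erasure distributions," arXiv:1904.11721, 2019.

[14] E. Şaşoğlu, E. Telatar, and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE Inf. Theory Workshop*, pp. 144–148, 2009.
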